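# A Short Proof That Dispersability Characterizes Learning With Prior Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Campi and Vidyasagar proved that a dispersable function class is learnable with prior information (w.p.i.), and that the converse holds for concept classes. This note gives short, self-contained proofs of these results, both for a fixed distribution and in the distribution-free (d.f.) setting. Necessity comes from the fact that a learner who receives $t$ binary labels itself splits the class into $2^t$ cells, whose dispersion is at most the learner's mean error. Sufficiency comes from one elementary moment estimate. No use is made of metric entropy, Vapnik–Chervonenkis (VC) theory, or almost sure convergence. The proofs give two-sided bounds at every sample size, and they remove the richness hypothesis on the sampling kernels from the d.f. theorem.**

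***Index Terms*—Bayesian learning, dispersability, empirical risk minimization, sample complexity.**

## I. Introduction and Problem Definition

### A. Learning With Prior Information

Let $(X,\mathcal X,P)$ be a probability space, and let $F$ be a class of measurable functions from $X$ to $[0,1]$, with the pseudometric

$$d_P(f,g):=\int_X|f(z)-g(z)|\,P(dz).$$

We call $F$ a *concept class* if its members take only the values $0$ and $1$. The prior is a probability $Q$ on a $\sigma$-algebra $\mathcal F$ over $F$ for which every map $g\mapsto d_P(g,f)$, $f\in F$, is measurable.

A target $g$ and a multisample $x=(x_1,\ldots,x_t)$ are drawn from $\Pr_t:=Q\times P^t$. The learner sees $x$ and the labels $g[x]:=(g(x_1),\ldots,g(x_t))$. An *algorithm* is a sequence of maps $a_t:X^t\times[0,1]^t\to F$, and its *hypothesis* at time $t$ is $h_t:=a_t(x,g[x])$. As in [2], the errors of the algorithms and partitions under discussion are taken to be measurable, so that their probabilities and expectations are defined.

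*Definition 1 (PAC Learnability W.P.I., [2]):* An algorithm is *probably approximately correct (PAC) w.p.i.* if $\Pr_t\{d_P(g,h_t)>\epsilon\}\to0$ for every $\epsilon>0$. The class $F$ is *PAC learnable w.p.i.* if it admits such an algorithm. □

Every random variable $Z$ with values in $[0,1]$ satisfies

$$\epsilon\Pr\{Z>\epsilon\}\le E[Z]\le\epsilon+\Pr\{Z>\epsilon\}.\tag{1}$$

Hence an algorithm is PAC w.p.i. exactly when its *mean error*

$$e_t:=E_{\Pr_t}[d_P(g,h_t)]$$

tends to zero.

### B. Summary of Known Results

The main result of Campi and Vidyasagar is that dispersability, defined in Section II, suffices for learning a function class w.p.i. and is necessary for learning a concept class. They prove this for fixed $P$ [2, Ths. 2–4] and in a d.f. version [2, Ths. 7 and 9]. We know of no simpler published proof than theirs.

Most of their machinery goes into necessity. They pass to an almost surely convergent subsequence, and then to a subclass of large prior probability on which convergence is uniform. For fixed $P$, a theorem of Benedek and Itai [1] gives this subclass finite metric entropy, from which dispersability is deduced. In the d.f. case, the lower bound of [4] gives the subclass finite VC-dimension. A further theorem then deduces dispersability, using a bound on the VC-dimension of symmetric differences and the uniform convergence theorem of [8]. The d.f. argument also moves a supremum inside an integral, and so assumes that every family of probabilities indexed by the targets is an admissible kernel. Sufficiency is obtained from Hoeffding's inequality.

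### C. The Present Approach

We compare dispersion with mean error directly, at a single sample size. No uniformly learnable subclass has to be found, and all of the steps just listed disappear. The only outside facts needed for the characterization are Fubini's theorem and Jensen's inequality.

The two devices we use are known. Counting a learner's outputs over all labelings of a sample goes back at least to [1]. The closest earlier work is that of Hopkins, Kane, Lovett, and Mahajan [5]. To reduce agnostic to realizable learning, they treat these outputs as a random "non-uniform cover" and select from it on fresh data. Rate-distortion lower bounds on Bayes risk [7] are in a similar spirit. Lemma 2 is a nonexact oracle inequality of a standard kind (see [6]), and we prove it by the exponential moment method familiar from Catoni [3] and Zhang [9]. Our contribution is to show that these devices, applied to the mean error, give the whole characterization.

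Section II recalls dispersability, and Section III proves the theorem for fixed $P$. Section IV records the resulting sample complexity. Section V proves the d.f. theorem.

## II. Dispersable Classes of Functions

Partitions have measurable cells, some of which may be empty.

*Definition 2 (Dispersability, [2]):* The *dispersion* of a partition $\Pi=\{F_1,\ldots,F_r\}$ of $F$ is

$$\operatorname{disp}(\Pi):=\sum_{i=1}^r\inf_{f\in F}\int_{F_i}d_P(g,f)\,Q(dg).$$

Its infimum over partitions into $r$ cells is written $\operatorname{disp}(r)$. The class $F$ is *dispersable* if $\operatorname{disp}(r)\to0$ as $r\to\infty$. □

Since $\operatorname{disp}(r)$ is nonincreasing, dispersability just says that $\inf_r\operatorname{disp}(r)=0$. It is convenient to eliminate the cells from the definition.

*Lemma 1:* For every $r$,

$$\operatorname{disp}(r)=\inf_{f_1,\ldots,f_r\in F}\int_F\min_i d_P(g,f_i)\,Q(dg).\tag{2}$$

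*Proof:* By definition, $\operatorname{disp}(r)$ is the infimum of $\sum_i\int_{F_i}d_P(g,f_i)\,Q(dg)$ over all cells $F_i$ and representatives $f_i\in F$. For given representatives, the sum is minimized by placing each $g$ in the cell of the first $f_i$ nearest to it. These cells are measurable. □

## III. Connections Between Dispersability and Learnability W.P.I.

We begin with necessity.

*Theorem 1:* If $F$ is a concept class, then every algorithm satisfies

$$\operatorname{disp}(2^t)\le e_t\qquad\text{for all }t.$$

*Proof:* Fix $x\in X^t$. Whatever the target, $h_t$ is one of the $2^t$ functions $a_t(x,b)$, $b\in\{0,1\}^t$. Thus, by (2),

$$\operatorname{disp}(2^t)\le\int_F\min_b d_P(g,a_t(x,b))\,Q(dg)\le\int_F d_P(g,h_t)\,Q(dg).$$

Now integrate over $x$. □

For sufficiency, $F$ may be any function class. The learner minimizes empirical error over a finite list.

*Procedure 1:* Given $f_1,\ldots,f_r\in F$ and $n\ge1$ labeled samples, compute

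$$S_i:=\sum_{j=1}^n|g(x_j)-f_i(x_j)|,\qquad i=1,\ldots,r,$$

and return an $f_k$ with $S_k=\min_iS_i$. Ties are broken by any measurable rule. □

*Lemma 2:* Fix $g$ and $f_1,\ldots,f_r$, and let the samples be i.i.d. with any law $P$. Then the output of Procedure 1 satisfies

$$E[d_P(g,f_k)]\le2\min_i d_P(g,f_i)+\frac{2\ln r}{n}.$$

*Proof:* Put $\ell_i:=d_P(g,f_i)$. Since $S_k\le S_i$ and $E[S_i]=n\ell_i$ for each fixed $i$,

$$E[S_k]\le n\min_i\ell_i.\tag{3}$$

By convexity, $e^{-u}\le1-u/2$ on $[0,1]$. Independence therefore gives $E[e^{-S_i}]\le(1-\ell_i/2)^n\le e^{-n\ell_i/2}$, and so

$$E\big[e^{n\ell_k/2-S_k}\big]\le\sum_{i=1}^rE\big[e^{n\ell_i/2-S_i}\big]\le r.\tag{4}$$

By Jensen's inequality, $\frac n2E[\ell_k]-E[S_k]\le\ln r$. Add (3) and multiply by $2/n$. □

*Algorithm 1:* Fix integers $r(t)\to\infty$ and positive tolerances $\eta_t\to0$. At time $t$:

1) take a list of $r(t)$ functions that attains the infimum in (2) to within $\eta_t$;
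2) obtain $h_t$ by running Procedure 1 on this list with all $t$ samples. □

This includes [2, Algorithm 1], where the list consists of the representatives of an optimal partition.

*Theorem 2:* Algorithm 1 satisfies

$$e_t\le2\operatorname{disp}(r(t))+2\eta_t+\frac{2\ln r(t)}{t}.$$

In particular, it is PAC w.p.i. if $F$ is dispersable and $r(t)=\exp(o(t))$.

*Proof:* Integrate the inequality of Lemma 2, with $n=t$, against $Q(dg)$. □

The characterization for fixed $P$ follows.

*Theorem 3:* Every dispersable function class is PAC learnable w.p.i. For a concept class, dispersability and PAC learnability w.p.i. are equivalent.

*Proof:* For the first assertion, use Theorem 2 with $r(t)=t$. If a concept class is learnable, then $e_t\to0$ for some algorithm, and Theorem 1 gives $\inf_r\operatorname{disp}(r)=0$. □

## IV. Sample Complexity Evaluation

The same two estimates also give confidence bounds. In the setting of Lemma 2, if $\ell_k>\epsilon$, then at least one of $S_k$ and $n\ell_k/2-S_k$ exceeds $n\epsilon/4$. Apply Markov's inequality to (3) and (4), take $n=t$, and integrate over $g$. For Procedure 1 on any fixed list, this gives

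$$\Pr\nolimits_t\{d_P(g,h_t)>\epsilon\}\le\frac4\epsilon\int_F\min_i d_P(g,f_i)\,Q(dg)+re^{-t\epsilon/4}.$$

Suppose that $\operatorname{disp}(r)<\epsilon\delta/8$. By (2), a suitable list then achieves accuracy $\epsilon$ with probability at least $1-\delta$ as soon as

$$t\ge\frac4\epsilon\ln\frac{2r}{\delta}.$$

For example, if $\operatorname{disp}(r)=O(r^{-\alpha})$ with $\alpha>0$, then $O\big(\epsilon^{-1}\ln(1/(\epsilon\delta))\big)$ samples suffice. The bound derived in [2, Sec. IV] has $\epsilon^{-2}$ in place of $\epsilon^{-1}$, although it is noted there that Bernstein's inequality would give the better rate.

## V. Distribution-Free Learning With Prior Information

### A. Mathematical Setting and Definitions

The sampling law is now unknown and may depend on the target. A *kernel* is a family $K=\{P(g):g\in F\}$ of probabilities on $(X,\mathcal X)$ such that $g\mapsto P(g)(A)$ is measurable for each $A\in\mathcal X$. Let $\mathcal K^*$ be the set of all kernels. Under $K$, the law $\Pr_t$ of $(g,x)$ is $Q(dg)\,P(g)^t(dx)$. We take the label maps $g\mapsto g(z)$ to be measurable, as is implicit in the partition by labels used in [2, Sec. V].

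*Definition 3 (D.F. PAC Learnability W.P.I., [2]):* An algorithm is *d.f. PAC w.p.i.* if, for every $\epsilon>0$,

$$\sup_{K\in\mathcal K^*}\Pr\nolimits_t\{d_{P(g)}(g,h_t)>\epsilon\}\to0.$$

The class $F$ is *d.f. PAC learnable w.p.i.* if it admits such an algorithm. □

By (1), an algorithm has this property exactly when

$$e_t^*:=\sup_{K\in\mathcal K^*}E_{\Pr_t}[d_{P(g)}(g,h_t)]\to0.$$

Partitions may now depend on $s\ge0$ unlabeled samples. An *$(r,s)$-scheme* assigns to each $x\in X^s$ a partition $\{F_1(x),\ldots,F_r(x)\}$ of $F$ and representatives $f_1(x),\ldots,f_r(x)\in F$. We write $f(x,g):=f_i(x)$ for $g\in F_i(x)$.

*Definition 4 (D.F. Dispersability, [2]):* The *dispersion* of an $(r,s)$-scheme is

$$\sup_{K\in\mathcal K^*}E_{\Pr_s}[d_{P(g)}(g,f(x,g))].$$

Its infimum over all $(r,s)$-schemes is written $\operatorname{disp}(r,s)$. The class $F$ is *d.f. dispersable* if $\operatorname{disp}(r,s)\to0$ as $r,s\to\infty$. □

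Here the two successive infima of [2], over representatives and over partitions, are written as one. A scheme can leave cells empty and ignore samples, so $\operatorname{disp}(r,s)$ is nonincreasing in both arguments. Thus d.f. dispersability says that $\inf_{r,s}\operatorname{disp}(r,s)=0$.

### B. Conditions for D.F. PAC Learning W.P.I.

For a concept class, an algorithm already is a scheme.

*Theorem 4:* If $F$ is a concept class, then every algorithm satisfies

$$\operatorname{disp}(2^t,t)\le e_t^*\qquad\text{for all }t.$$

*Proof:* For $x\in X^t$ and $b\in\{0,1\}^t$, put

$$F_b(x):=\{g\in F:g[x]=b\},\qquad f_b(x):=a_t(x,b).$$

This is a $(2^t,t)$-scheme with $f(x,g)=a_t(x,g[x])=h_t$. Its dispersion is therefore exactly $e_t^*$. □

These cells form the "natural" partition of [2, Th. 8], where VC theory is used to bound their diameters. With the learner's own outputs as representatives, no bound on diameters is needed.

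For sufficiency we analyze [2, Algorithm 3], allowing nearly optimal schemes.

*Algorithm 2:* Fix integers $r(t),s(t)\to\infty$ with $s(t)<t$, and positive tolerances $\eta_t\to0$. At time $t$, writing $r=r(t)$ and $s=s(t)$:

1) take an $(r,s)$-scheme of dispersion at most $\operatorname{disp}(r,s)+\eta_t$;
2) form the list $f_1(x),\ldots,f_r(x)$, where $x$ consists of the first $s$ sample points;
3) obtain $h_t$ by running Procedure 1 on this list with the remaining $t-s$ samples. □

*Theorem 5:* For any function class, Algorithm 2 satisfies

$$e_t^*\le2\operatorname{disp}(r(t),s(t))+2\eta_t+\frac{2\ln r(t)}{t-s(t)}.$$

In particular, it is d.f. PAC w.p.i. if $F$ is d.f. dispersable and $r(t)=\exp(o(t-s(t)))$.

*Proof:* Fix a kernel $K$. Given $g$ and the first $s$ points $x$, the list is fixed and contains $f(x,g)$, while the remaining samples are i.i.d. with law $P(g)$. Lemma 2 gives

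$$E\big[d_{P(g)}(g,h_t)\mid g,x\big]\le2\,d_{P(g)}(g,f(x,g))+\frac{2\ln r}{t-s}.$$

Integrate over $(g,x)$ and take the supremum over $K$. □

*Theorem 6:* Every d.f. dispersable function class is d.f. PAC learnable w.p.i. For a concept class, d.f. dispersability and d.f. PAC learnability w.p.i. are equivalent.

*Proof:* For the first assertion, use Theorem 5 with $r(t)=t$ and $s(t)=\lfloor t/2\rfloor$. If a concept class is d.f. learnable, then $e_t^*\to0$ for some algorithm, and Theorem 4 gives $\inf_{r,s}\operatorname{disp}(r,s)=0$. □

Theorem 5 contains [2, Th. 7] and does not need its condition $s(t)=o(t)$. Theorem 6 contains [2, Th. 9] and does not need its hypothesis that every family $\{P(g)\}$ is a kernel.

That hypothesis is restrictive: unless $\mathcal X$ is trivial, it forces every subset $B$ of $F$ to be measurable. Indeed, take $A\in\mathcal X$, $u\in A$, and $v\notin A$. Let $P(g)$ be the point mass at $u$ for $g\in B$, and at $v$ otherwise. Then $g\mapsto P(g)(A)$ is the indicator of $B$.

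## VI. Concluding Remarks

For a concept class, the two characterizations are the limiting forms of

$$\operatorname{disp}(2^t)\le\inf_{a_t}e_t\le2\operatorname{disp}(r)+\frac{2\ln r}{t}$$

and

$$\operatorname{disp}(2^t,t)\le\inf_{a_t}e_t^*\le2\operatorname{disp}(r,s)+\frac{2\ln r}{t-s},$$

which hold for all $r\ge1$ and $0\le s<t$. The upper bounds hold for every function class. The lower bounds use only the number of possible labels, so they hold with $m^t$ in place of $2^t$ whenever the functions take values in a common set of size $m$.

Finally, the proofs in Section V treat one kernel at a time. Theorem 6 therefore remains true when $\mathcal K^*$ is replaced, in Definitions 3 and 4, by any nonempty set of kernels. This covers a learner with partial knowledge of the sampling law.

## References

[1] G. M. Benedek and A. Itai, "Learnability with respect to fixed distributions," *Theoret. Comput. Sci.*, vol. 86, no. 2, pp. 377–389, 1991.

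[2] M. C. Campi and M. Vidyasagar, "Learning with prior information," *IEEE Trans. Automat. Contr.*, vol. 46, no. 11, pp. 1682–1695, 2001.

[3] O. Catoni, *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*, IMS Lecture Notes–Monograph Series, vol. 56, 2007.

[4] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, "A general lower bound on the number of examples needed for learning," *Inform. Comput.*, vol. 82, pp. 247–261, 1989.

[5] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Realizable learning is all you need," *TheoretiCS*, vol. 3, art. 2, 2024.

[6] G. Lecué and S. Mendelson, "General nonexact oracle inequalities for classes with a subexponential envelope," *Ann. Statist.*, vol. 40, no. 2, pp. 832–860, 2012.

[7] M. Nokleby, A. Beirami, and R. Calderbank, "Rate-distortion bounds on Bayes risk in supervised learning," arXiv:1605.02268, 2016.

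[8] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, pp. 264–280, 1971.

[9] T. Zhang, "Information-theoretic upper and lower bounds for statistical estimation," *IEEE Trans. Inform. Theory*, vol. 52, no. 4, pp. 1307–1321, 2006.
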